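# How Many Healthy Actuators Must Be Switched Off? Attack Isolation and Control of Generic LTI Systems with Few Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time Linear Time Invariant (LTI) plants with $m$ sensors, in which fixed unknown sets of at most $q$ actuators and $s$ sensors receive arbitrary false data. Identifying the attacked actuators takes at least $2q+2s$ sensors. We determine what it costs to switch them off with fewer. For almost every plant with enough states and actuators and with $m>q+2s$, the worst-case number of healthy actuators that the best deterministic controller switches off, in order to end every actuator attack in finite time, is exactly
$$\sum_{j=s+1}^{s+q}\left\lfloor \frac{j}{m-j}\right\rfloor .$$
For $s=0$ and $m=q+1$ this is $q\ln q+O(q)$, independently of the total number of actuators. With one sensor fewer, the loss can include all but $2q-1$ actuators. The optimal controller never reconnects an actuator, regulates the state, and degrades linearly under noise with a known bound.

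## I. Introduction

An actuator that takes its commands over a network can be taken over through that network. If the injected signal is unbounded, the controller has to disconnect the offender. It must choose what to disconnect from measurements that may themselves be false, and each wrong choice takes a working device out of service.

Two thresholds are well known for attacks on $q$ actuators and $s$ sensors. Detection requires that no attack of this size be invisible. Identification and state reconstruction require the same for $2q$ actuators and $2s$ sensors [3]–[6], which takes at least $2q+2s$ sensors. Yang, Murguia, Kuijper, and Nešić [1] work above the second threshold. They estimate the state with a bank of Unknown Input Observers (UIOs), reconstruct the attack, and switch off the actuators that carry it. They add sensor attacks in [2]. Below this threshold, [7] enforces safety for all plausible states when only sensors are attacked. We know of no earlier result on the cost of removing attacked actuators that can be detected but not identified.

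In this manuscript, we determine that cost for generic plants with enough states and actuators and with $m>2s$ (Theorem 1). The number of healthy actuators lost has a bound independent of the size of the plant exactly when $m>q+s$. When $m>q+2s$, it is given by the formula in the abstract. The controller keeps every explanation of the data and switches off a few actuators that meet many explanations at once. This leaves the attacker less room to imitate others. The matching lower bound covers all deterministic controllers, including those that probe the plant or reconnect actuators. We also give lower bounds for randomized controllers and, when switching off is slow, for nongeneric plants.

Several ideas come from elsewhere. Sacrificing good units to remove bad ones appears in system-level diagnosis [8] and in player elimination for multiparty computation [9]. Our genericity condition is a frequency-dependent relative of the generalized Singleton bound for list decoding [10], [11], which generic codes attain [12]. Passing to independent members of a list goes back to [13]. The residuals are parity checks as in [14], and the harmonic sum in the lower bound arises as in the cup game of [15].

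The paper is organized as follows. Section II gives preliminaries, and Section III states the problem and the main result. Sections IV and V construct the isolation rule and the controller. Section VI proves the lower bounds and the main result. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|v|$ for the Euclidean norm of a vector, $\|v\|_0$ for its number of nonzero entries, and $|J|$ for the cardinality of a set. The subvector indexed by $J$ is $v_J$. A polynomial matrix $P(\zeta)$ acts on sequences through the delay $(\zeta f)(k)=f(k-1)$. "Almost every" refers to Lebesgue measure.

### B. Polynomial matrices

**Lemma 1.** *Let the real polynomial matrix $P(\zeta)$ have full column rank on a nonempty set $Z\subset\mathbb C$. There are real polynomial matrices $Q,X$ and a real polynomial $g$ without zeros in $Z$ such that $QP=0$, $XP=gI$, and $\ker Q(\zeta)=\operatorname{im}P(\zeta)$ for all $\zeta\in Z$.*

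*Proof:* The Hermite form gives a unimodular matrix with row blocks $U,Q$ such that $UP$ is square and $QP=0$. The matrix $UP$ is invertible on $Z$, which gives the statement on kernels. Take $g=\det(UP)$ and $X=\operatorname{adj}(UP)\,U$. If $P$ has no columns, take $Q=I$ and $g=1$. ∎

## III. The Cost of Isolation

### A. Problem and main result

Consider the system
$$x^+=Ax+BD(u+a)+\omega_x,\qquad y=Cx+e+\omega_y, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^p$, output $y\in\mathbb R^m$, attacks $a$ and $e$, and unknown initial state. The noise satisfies $|\omega_x|,|\omega_y|\le\varepsilon$ for a known $\varepsilon\ge0$.

The set of actuators switched off at time $k$ is $R(k)$. The matrix $D(k)$ is diagonal, with zeros on $R(k)$ and ones elsewhere. The attack that reaches the plant is therefore $\alpha:=Da$.

**Assumption 1.** There are fixed unknown sets $W$ and $V$, with $|W|\le q$ and $|V|\le s$, that contain the supports of all $a(k)$ and all $e(k)$, respectively. The bounds $q\ge1$ and $s\ge0$ are known. The attacks are otherwise arbitrary.

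A *controller* is any rule that determines $u(k)$ and $R(k)$ from $y(0),\dots,y(k)$. In particular, it is not told whether an actuator that it switched off was attacked. Its *loss* in a run is the number of healthy actuators that it ever switches off,
$$\Big|\bigcup\nolimits_k R(k)\setminus W\Big|.$$

A controller *isolates* if $\alpha(k)=0$ for all large $k$ in every noise-free run. It *stabilizes* if $x(k)\to0$ in every noise-free run. Let $\Lambda_{\rm iso}$ and $\Lambda_{\rm stab}$ be the least worst-case noise-free loss of a controller of each kind.

For $m>q+s$, put $d:=m-s-q$ and
$$\Lambda(\mu):=\sum_{t=1}^{q}\left(\left\lfloor\frac{\mu}{m-s-t}\right\rfloor-1\right). \tag{2}$$
The sum in the abstract is $\Lambda(m)$.

**Theorem 1.** *Let $m>2s$ and $n\ge2m$. Let $A$ be any real matrix whose eigenvalues have geometric multiplicity at most $m-2s$. If $m>q+s$, let $p\ge q\lfloor m/d\rfloor+m$. The following hold for almost every $(B,C)$.*

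1. *If $m>q+2s$, then*
$$\Lambda_{\rm iso}=\Lambda(m),\qquad \Lambda(m-1)\le\Lambda_{\rm stab}\le\Lambda(m).$$
2. *If $q+s<m\le q+2s$, then $\Lambda_{\rm iso}$ and $\Lambda_{\rm stab}$ lie between $\Lambda(m-s-1)$ and $\Lambda(m)$.*
3. *If $m\le q+s$, then $\Lambda_{\rm iso}$ and $\Lambda_{\rm stab}$ are at least $p-2q+1$.*

*In cases 1 and 2, a single controller with loss at most $\Lambda(m)$ isolates, brings the noise-free state to zero in finite time, and never reconnects an actuator.*

The proof is completed in Section VI. When only actuators are attacked, case 2 is empty. The gap $\Lambda(m)-\Lambda(m-1)$ is the number of divisors of $m$ in $[d,m-s-1]$, and both bounds on $\Lambda_{\rm stab}$ are attained (Remark 2).

**Example 1.** For $q=10$ and $s=0$, Theorem 1 gives:

| $m$ | $\le10$ | 11 | 12 | 13 | 14 | 15 | 16 | 17, 18 | 19, 20 | $\ge21$ |
|---|---|---|---|---|---|---|---|---|---|---|
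| $\Lambda_{\rm iso}$ | $\ge p-19$ | 18 | 12 | 7 | 5 | 4 | 3 | 2 | 1 | 0 |

For general $q$, with $s=0$ and $m=q+1$, the value is $\sum_{j=1}^q\lfloor (q+1)/j\rfloor-q=q\ln q+O(q)$.

### B. Ambiguity of a plant

For $z\in\mathbb C$, the invisible attack directions at frequency $z$ form the subspace
$$\mathcal K(z):=\{(v,w)\in\mathbb C^p\times\mathbb C^m:\ (zI-A)\xi=Bv,\ C\xi+w=0\text{ for some }\xi\}.$$
We also put $\mathcal K(\infty):=\{(v,w):CBv+w=0\}$.

A pair $(v,w)$ is *admissible* if $\|v\|_0\le q$ and $\|w\|_0\le s$. Its *deficit* is $m-\|v\|_0-\|w\|_0$.

A *list at $z$* consists of $\ell\ge2$ admissible pairs $(v_j,w_j)$ that are congruent modulo $\mathcal K(z)$ and have affinely independent $v_1,\dots,v_\ell$. Let $\operatorname{amb}(z)$ be the largest total deficit of a list at $z$, or $0$ if there is no list.

Let $\mu\in\{m-1,m\}$, and let $\Omega$ be either $\mathbb C\setminus\{0\}$ or $\{z\in\mathbb C:|z|\ge1\}$. We use two conditions.

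**(c₁)** The pair $(A,C)$ remains observable after any $2s$ rows of $C$ are deleted.

**(c₂)** $\operatorname{amb}(z)\le\mu$ for all $z\in\Omega$.

**Lemma 2.** *Let $m>q+s$, let (c₁) hold, and let $z\in\mathbb C\cup\{\infty\}$.*

*(a) If $(0,w)\in\mathcal K(z)$ and $\|w\|_0\le2s$, then $w=0$.*

*(b) If $\operatorname{amb}(z)\le m$, then $\mathcal K(z)$ contains no nonzero admissible pair.*

*Proof:* Part (a) is immediate for $z=\infty$. For finite $z$, we have $A\xi=z\xi$ and $\|C\xi\|_0\le2s$, so (c₁) gives $\xi=0$ and $w=0$. In (b), an admissible pair with $v\ne0$ would form a list with $(0,0)$ of total deficit greater than $m$. So $v=0$, and (a) applies. ∎

**Lemma 3.** *Let $m>q+s$ and $n\ge2m$, and fix any $A$. For almost every $(B,C)$, we have $\operatorname{amb}(z)\le m$ for all $z\in\mathbb C$. For each fixed $z\in\mathbb C\cup\{\infty\}$, almost every $(B,C)$ satisfies $\operatorname{amb}(z)\le m-1$.*

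*Proof:* Deficits are at least one, so it suffices to exclude lists of length $\ell=h+1$ with $1\le h\le m$. Fix $\ell$ and the supports of the pairs. If the total deficit is $\Delta$, the pairs have $\ell m-\Delta$ free entries.

Let $Y$ and $E$ have the columns $v_j-v_\ell$ and $w_j-w_\ell$, $j\le h$. Then $\operatorname{rank}Y=h$. Congruence means that
$$BY=(zI-A)\Xi,\qquad C\Xi=-E \tag{3}$$
for some $\Xi\in\mathbb C^{n\times h}$. For $z=\infty$, replace $zI-A$ by $I$. Fix also $\rho=\operatorname{rank}\Xi$.

We count complex dimensions of constructible sets, using the theorem on the dimension of fibres [16]. The parameters $z$, $(v_j,w_j)_j$, and $\Xi$ range over a set of dimension at most
$$1+(\ell m-\Delta)+\rho(n+h-\rho).$$
For each parameter value, the solutions $(B,C)$ of (3) form either the empty set or an affine space of codimension $nh+m\rho$. Scaling the pairs and $\Xi$ by a common nonzero factor leaves this space unchanged, which removes one dimension.

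Hence the set of $(B,C)$ that occur has codimension at least
$$(n-\rho)(h-\rho)+m\rho-(\ell m-\Delta)\ \ge\ mh-\ell m+\Delta\ =\ \Delta-m,$$
where we used $n-\rho\ge m$. This is positive when $\Delta>m$. For fixed $z$ the bound increases by one, so it is positive when $\Delta\ge m$.

There are finitely many choices of $\ell$, $\rho$, and the supports. The real points of a proper complex algebraic subset have measure zero, and the result follows. ∎

## IV. Isolation of Actuator Attacks

In this section and the next, $m>q+s$ and conditions (c₁) and (c₂) hold.

### A. A bank of residuals

For each set $S$ of at most $s$ sensors, choose a gain $G_S$ whose columns in $S$ are zero and for which $A-G_SC$ is nilpotent. Run the observers
$$\hat x_S^+=A\hat x_S+BDu+G_S(y-C\hat x_S).$$
Their errors satisfy
$$(x-\hat x_S)^+=(A-G_SC)(x-\hat x_S)+B\alpha-G_S(e+\omega_y)+\omega_x. \tag{4}$$

Put $G=G_\emptyset$, $F=A-GC$, $r=y-C\hat x_\emptyset$, and $\theta=(\alpha,e)$. For $k\ge n$,
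$$r=M(\zeta)\theta+\nu,\qquad M(\zeta):=[\,0\ \ I\,]+\sum_{j=1}^nCF^{j-1}[\,B\ \ {-G}\,]\zeta^j, \tag{5}$$
where $|\nu|$ is at most a constant times $\varepsilon$.

For $z\ne0$, we have $M(1/z)(v,w)=C\xi+w$, where $\xi$ is the unique solution of $(zI-F)\xi=Bv-Gw$. When $C\xi+w=0$, this equation is equivalent to $(zI-A)\xi=Bv$. Therefore
$$\ker M(1/z)=\mathcal K(z).$$

A *hypothesis* is a pair $(J,S)$ of at most $q$ actuators and at most $s$ sensors. Let $M_{J,S}$ consist of the corresponding columns of $M$. By Lemma 2(b), it has full column rank on $Z:=\{1/z:z\in\Omega\}$. Let $Q_{J,S}$ be its annihilator from Lemma 1, and define
$$r_{J,S}:=Q_{J,S}(\zeta)r,\qquad T:=n+\max_{J,S}\deg Q_{J,S}.$$

By (5), there is a constant $\gamma$ with the following property. If $k\ge T$ and $\theta$ is supported on $(J,S)$ during $[k-T,k]$, then
$$|r_{J,S}(k)|\le\gamma\varepsilon. \tag{6}$$

### B. The switching rule

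The controller stores the set $R$ and a family $\mathcal F$ of hypotheses. Initially $R=\emptyset$ and $\mathcal F$ contains all hypotheses.

The *level* of $(J,S)$ is $q-|J\cap R|$. It bounds $|J\setminus R|$, the number of attacked actuators still connected under that hypothesis. For $0\le t\le q$, let $\mathcal F_t$ consist of the members of $\mathcal F$ of level at least $t$. If $\mathcal F_t\neq\emptyset$, let $S_t$ be the intersection of their sensor sets. Define
$$\Psi(\mathcal F,R):=\sum_{\substack{1\le t\le q\\ \mathcal F_t\ne\emptyset}}\left\lfloor\frac{\mu-|S_t|}{m-s-t}\right\rfloor. \tag{7}$$

Each term that is present is at least one, because $\mu-|S_t|\ge m-s-1$. No term increases when $\mathcal F$ shrinks or $R$ grows. Initially $\Psi=\Lambda(\mu)+q$.

Let $k_0$ be the last time at which $R$ was enlarged, with $k_0=0$ initially. At each time $k$, the controller performs two steps.

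1. If $k\ge k_0+T$, delete from $\mathcal F$ every $(J,S)$ with $|r_{J\setminus R,S}(k)|>\gamma\varepsilon$.
2. While there is a nonempty set $H$ of connected actuators with
$$\Psi(\mathcal F,R\cup H)\le\Psi(\mathcal F,R)-|H|, \tag{8}$$
replace $R$ by $R\cup H$.

**Lemma 4.** *The hypothesis $(W,V)$ is never deleted, and $|R\setminus W|\le\Lambda(\mu)$ at all times. Without attacks, nothing is switched off.*

*Proof:* From time $k_0$ on, $\theta$ is supported on $(W\setminus R,V)$. So (6) gives the first claim.

The quantity $|R|+\Psi$ never increases, so it is at most $\Lambda(\mu)+q$. Since $(W,V)\in\mathcal F$, at least $q-|W\cap R|$ terms of (7) are present. Hence $|R|-|W\cap R|\le\Lambda(\mu)$.

Without attacks, $(\emptyset,\emptyset)$ remains in $\mathcal F$. Then $\Psi$ is constant and (8) never holds. ∎

The next lemma is the key step. When the rule declines to switch anything off, the surviving hypotheses can share only a signal that comes from sensors they all accuse.

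**Lemma 5.** *Suppose that $\mathcal F\ne\emptyset$ and that no nonempty set $H$ of connected actuators satisfies (8). Then, for every $\zeta\in Z$,*
$$\bigcap_{(J,S)\in\mathcal F}\operatorname{im}M_{J\setminus R,S}(\zeta)=\operatorname{im}M_{\emptyset,S_0}(\zeta).$$

*Proof:* The inclusion $\supset$ is clear. Take a vector in the left side. For each $h=(J,S)\in\mathcal F$, write it as $M(\zeta)(v_h,w_h)$ with $(v_h,w_h)$ supported on $(J\setminus R,S)$. These pairs are admissible and congruent modulo $\mathcal K(1/\zeta)$.

By Lemma 2(a), all pairs with $v_h=0$ have the same sensor part $w$. If every $v_h$ vanishes, then $w$ is supported on $S_0$ and we are done. Suppose that some $v_h\ne0$. We construct a set $H$ satisfying (8).

Let $t\ge1$ be the largest level of a hypothesis with $v_h\ne0$, and put
$$\mathcal G:=\{h\in\mathcal F_t:v_h\ne0\},\qquad d_t:=m-s-t.$$
Every member of $\mathcal G$ has level exactly $t$. Any pair supported on its connected actuators and its sensors therefore has deficit at least $d_t$.

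Among the vectors $v_h$ with $h\in\mathcal G$, choose a basis $v_1,\dots,v_\ell$ of their span. Let $w_1,\dots,w_\ell$ be the corresponding sensor parts. Choose a set $H$ of $\ell$ coordinates onto which this span projects injectively. These coordinates lie outside $R$.

Every $v_h$ with $h\in\mathcal G$ has a nonzero entry in $H$. So switching off $H$ lowers the level of every member of $\mathcal G$, and replaces $\mathcal F_t$ by a family $\mathcal F_t'\subset\mathcal F_t\setminus\mathcal G$. We show that the $t$-th term of (7) drops by at least $\ell$.

*Case 1: $\mathcal F'_t=\emptyset$.* The term disappears, which suffices if $\ell=1$. If $\ell\ge2$, subtract from every $w_j$ the part of $w_1$ supported on $S_t$. The pairs remain congruent. They also remain supported on their hypotheses, all of which contain $S_t$. The first pair now has deficit at least $d_t+|S_t|$, so (c₂) gives
$$\ell d_t+|S_t|\le\mu.$$
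Thus the term that disappeared was at least $\ell$.

*Case 2: $\mathcal F'_t\ne\emptyset$.* Every member of $\mathcal F_t'$ has the pair $(0,w)$. Hence the new intersection $S'_t$ contains both $S_t$ and the support of $w$. Subtract the part of $w$ supported on $S_t$ from the sensor parts of
$$(0,w),\ (v_1,w_1),\ \dots,\ (v_\ell,w_\ell).$$
The result is a list, since $0,v_1,\dots,v_\ell$ are affinely independent. Its first pair has deficit at least $m-|S'_t|+|S_t|$. Since $\mu\le m$, condition (c₂) gives
$$\ell d_t\le|S'_t|-|S_t|.$$
So the term drops by at least $\ell$.

In both cases $H$ satisfies (8), a contradiction. ∎

## V. Control

After step 2, the controller applies
$$u=K_R\,\hat x_{S_0}. \tag{9}$$
The gain $K_R$ makes $A+BDK_R$ nilpotent if $(A,BD)$ is controllable. Otherwise it makes this matrix Schur if possible, and is zero if not.

**Theorem 2.** *Let $m>q+s$, and let Assumption 1, (c₁), and (c₂) hold. The controller above never reconnects an actuator, and its loss is at most $\Lambda(\mu)$. There are constants $c$ and $N$, independent of the initial state, the attacks, and $\varepsilon$, with the following properties.*

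*(a) Let $\Omega=\mathbb C\setminus\{0\}$, and let $(A,B)$ remain controllable after any $\Lambda(\mu)+q$ columns of $B$ are deleted. Then*
$$|\alpha(k)|+|x(k)|\le c\varepsilon\quad\text{at all but at most $N$ instants }k.$$

*(b) Let $\Omega=\{|z|\ge1\}$, and let $(A,B)$ remain stabilizable after any such deletion. Then*
$$\limsup_{k\to\infty}\big(|\alpha(k)|+|x(k)|\big)\le c\varepsilon.$$

*Proof:* The bound on the loss is Lemma 4, which also gives $|R|\le\Lambda(\mu)+q$ and $S_0\subset V$.

Call a maximal time interval an *epoch* if $R$ and $S_0$, evaluated after step 2, are constant on it. Both sets only grow, so there are at most $\Lambda(\mu)+q+s+1$ epochs. Fix an epoch $[k_1,k_2]$, where possibly $k_2=\infty$, and let $\mathcal F^*$ be the final value of $\mathcal F$ in it.

Stack the matrices $Q_{J\setminus R,S}$ for $(J,S)\in\mathcal F^*$ into one matrix $Q$. All these hypotheses pass step 1 for $k_1+T\le k\le k_2$. So $Q(\zeta)r=O(\varepsilon)$ on this interval. By Lemma 5,
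$$\ker Q(\zeta)=\operatorname{im}M_{\emptyset,S_0}(\zeta),\qquad\zeta\in Z.$$

Since $M_{W\setminus R,V}$ has full column rank on $Z$, so does $P:=QM_{W\setminus R,V\setminus S_0}$. Put $\theta':=(\alpha_{W\setminus R},e_{V\setminus S_0})$. By (5) and $QM_{\emptyset,S_0}=0$, we have $P(\zeta)\theta'=O(\varepsilon)$ on the same interval. Lemma 1 gives
$$g(\zeta)\theta'(k)=O(\varepsilon),\qquad k_1+T'\le k\le k_2, \tag{10}$$
for some $T'$ and some $g$ without zeros in $Z$. Only finitely many matrices $P$ can occur, so all constants are uniform.

During the epoch, (4) with $S=S_0$ is a nilpotent system driven by $\theta'$ and the noise. Moreover,
$$x^+=(A+BDK_R)x-BDK_R(x-\hat x_{S_0})+B\alpha+\omega_x. \tag{11}$$

In case (a), $g$ is a nonzero monomial and the state matrix of (11) is nilpotent. Thus $\theta'$, $x-\hat x_{S_0}$, and $x$ are $O(\varepsilon)$ throughout each epoch, apart from a bounded number of instants at its ends.

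In case (b), $g=\zeta^jg_0$, where $g_0$ has no zeros in the closed unit disc. On the last epoch, (10), (4), and (11) form a stable cascade with inputs of size $O(\varepsilon)$. ∎

**Remark 1.** Consider an observable plant satisfying the hypotheses of [1]. There $s=0$, $m\ge2q$, and a UIO exists for every set of $2q$ actuators. Two distinct admissible pairs congruent at some $|z|\ge1$ would give a nondecaying trajectory with zero output, which no UIO can track. So (c₂) holds on $\{|z|\ge1\}$ with $\mu=m-1$, and $\Lambda(m-1)=0$. Theorem 2(b) then loses no healthy actuator. It needs stabilizability after deleting $q$ actuators, but not stability under arbitrary switching. As in [1], the bank has combinatorial size.

**Example 2.** Let $A=0$, $C=I_3$, $B=[\,I_3\ \ \mathbf 1\,]$, $q=2$, and $s=0$, where $\mathbf 1$ is the all-ones column. The kernel of $B$ is spanned by $(1,1,1,-1)$, so (c₂) holds with $\mu=2$. Without noise, the residual $(1,1,0)$ leaves the two hypotheses $\{1,2\}$ and $\{3,4\}$. The rule switches off one actuator from each, and $\Psi$ falls from $3$ to $1$. If the attack continues, its remaining source is identified. The loss is $\Lambda(2)=1$, and Theorem 3(a) below shows that it cannot be avoided.

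## VI. Lower Bounds

Throughout this section, $\varepsilon=0$.

### A. Deterministic controllers

**Theorem 3.** *Let $m>q+2s$, let (c₁) hold, and let $\operatorname{amb}(\infty)\le m-1$.*

*(a) If $p\ge q\lfloor(m-1)/d\rfloor$, then $\Lambda_{\rm stab}\ge\Lambda(m-1)$.*

*(b) If $p\ge q\lfloor m/d\rfloor$, $\operatorname{amb}(0)\le m-1$, and $\operatorname{rank}C=m<n$, then $\Lambda_{\rm iso}\ge\Lambda(m)$.*

*Proof:* Put $\mu=m-1$ in (a) and $\mu=m$ in (b), and let $L=\lfloor\mu/d\rfloor$. Since $s<d$, we have $sL\le m$. Choose pairwise disjoint sets $W_1,\dots,W_L$ of $q$ actuators, and pairwise disjoint sets $V_1,\dots,V_L$ of $s$ sensors.

Fix a controller. We run $L$ copies of the plant, with copy $j$ attacked on $(W_j,V_j)$. The copies in a shrinking set $\mathcal I$ will have identical outputs, so they receive identical commands.

*Step 1: discarding copies.* Let $\bar R$ be the set of actuators switched off at any time so far, and put
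$$\delta_j:=d+|W_j\cap\bar R|=m-s-|W_j\setminus\bar R|.$$
Initially $\mathcal I=\{1,\dots,L\}$. After each command of the controller, while $|\mathcal I|\ge2$ and $\sum_{j\in\mathcal I}\delta_j>\mu$, discard a copy with the largest $\delta_j$.

A copy discarded when $|\mathcal I|=\ell$ has $\delta_j\ge\lfloor\mu/\ell\rfloor+1$. If only one copy eventually remains, continue its attack by zero. The actuators of all other copies are healthy in its run, so its loss is at least
$$\sum_{\ell=2}^{L}\left(\left\lfloor\frac\mu\ell\right\rfloor+1-d\right)=\Lambda(\mu). \tag{12}$$
Indeed, the left side counts the integer pairs $(\ell,i)$ with $\ell\ge2$, $i\ge d$, and $\ell i\le\mu$. Such pairs satisfy $i\le\lfloor m/2\rfloor\le m-s-1$. Counting them by $i=m-s-t$ gives (2).

It remains to keep the outputs equal, and to show that the controller fails if $|\mathcal I|\ge2$ forever.

*Step 2: matching the outputs.* Suppose that $|\mathcal I|\ge2$ after discarding. Since $\sum_{\mathcal I}\delta_j\le m<2(m-s)$, we can choose sets $J_j\subset W_j\setminus\bar R$ with
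$$\sum_{j\in\mathcal I}(m-s-|J_j|)=m.$$

*Claim.* If $\operatorname{amb}(z)\le m-1$, and pairs $(v_j,w_j)$ supported on $(J_j,V_j)$, $j\in\mathcal I$, are congruent modulo $\mathcal K(z)$, then all $v_j=0$.

If all $v_j$ are nonzero, they are independent because their supports are disjoint. The pairs then form a list of total deficit at least $m$. If $v_i=0\ne v_j$, these two pairs form a list of total deficit at least $2m-2s-q>m$. Both cases are impossible, which proves the claim.

Call a tuple *diagonal* if its components are equal, and consider the map
$$(v_j,w_j)_{j\in\mathcal I}\ \longmapsto\ (CBv_j+w_j)_{j\in\mathcal I}\quad\text{modulo diagonal tuples}. \tag{13}$$
On the supports $(J_j,V_j)$, its domain and target both have dimension $(|\mathcal I|-1)m$. By the claim at $z=\infty$, an element of its kernel has all $v_j=0$. The $w_j$ are then equal and have disjoint supports, so they vanish.

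Thus (13) is bijective. For any states $x_j(k)$, there are unique values $a_j(k)=v_j$ and $e_j(k+1)=w_j$ on these supports that make the next outputs equal.

*Step 3: proof of (a).* Start all copies at zero, with $e_j(0)=0$. Since $\sum_{\mathcal I}\delta_j\le m-1$, the map (13) on the larger supports $(W_j\setminus\bar R,V_j)$ has a nonzero kernel element.

For this element, some $Bv_j\ne0$. Otherwise the $w_j$ would be equal and hence zero, and Lemma 2(b) at $z=\infty$ would give $v_j=0$ for all $j$.

At each time, add a large multiple of this element to the attack from Step 2, so that $\max_{j\in\mathcal I}|x_j(k+1)|\ge1$. If $|\mathcal I|\ge2$ forever, some copy that is never discarded fails to converge to zero. A stabilizing controller therefore incurs the loss (12).

*Step 4: proof of (b).* Consider the tuples $(x_j)_{j\in\mathcal I}$ for which the outputs $Cx_j+e_j$ can be made equal with $e_j$ supported on $V_j$. Let $\mathcal X_{\mathcal I}$ be this space modulo diagonal tuples. It is nonzero when $|\mathcal I|\ge2$, because $\ker C\ne0$.

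The common input $BDu$ is diagonal. So one step of the attack from Step 2 defines a linear map $\mathcal X_{\mathcal I}\to\mathcal X_{\mathcal I}$ that depends only on $\mathcal I$ and the sets $J_j$.

This map is invertible. Indeed, if the next states coincide, then $\xi=x_i-x_j$ satisfies
$$-A\xi=B(v_i-v_j),\qquad C\xi+e_i-e_j=0.$$
The pairs $(v_j,e_j)$ are then congruent modulo $\mathcal K(0)$, so the claim gives $v_j=0$. Hence $A\xi=0$ and $\|C\xi\|_0\le2s$, and (c₁) gives $\xi=0$.

Discarding a copy induces a surjection between the spaces $\mathcal X_{\mathcal I}$, because $C$ is onto. Therefore every finite sequence of steps and discards that ends with $|\mathcal I|\ge2$ defines a nonzero linear map on $\mathcal X_{\{1,\dots,L\}}$. There are countably many such sequences. Choose the initial states outside all their kernels. Then the states of the remaining copies never all coincide while $|\mathcal I|\ge2$.

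Suppose that the controller isolates and that $|\mathcal I|\ge2$ forever. Eventually $\mathcal I$ is constant and its copies receive no actuator attack. Each difference $x_i-x_j$ then evolves freely, with output supported on $V_i\cup V_j$. By (c₁), all differences vanish, a contradiction. So the controller incurs the loss (12). ∎

### B. Proof of Theorem 1

By the multiplicity assumption and the Hautus test, almost every $C$ satisfies (c₁) and has rank $m$. For almost every $B$, any $m$ columns of $B$ form a controllable pair with $A$.

*Upper bounds.* Lemma 3 gives (c₂) with $\mu=m$ and $\Omega=\mathbb C\setminus\{0\}$. Also,
$$\Lambda(m)+q\le q\lfloor m/d\rfloor\le p-m.$$
So Theorem 2(a) with $\varepsilon=0$ provides the required controller.

*Case 1.* Lemma 3 gives $\operatorname{amb}(0)\le m-1$ and $\operatorname{amb}(\infty)\le m-1$. Apply Theorem 3.

*Case 2.* Let the attacker hold $s$ fixed sensor readings at zero. Any controller then acts on a plant with $m-s>q$ sensors and no sensor attack. Case 1 applies to this plant, and the denominators in (2) are unchanged. This gives the lower bound $\Lambda(m-s-1)$.

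*Case 3.* Again hold $s$ readings at zero. Let $C'$ consist of the remaining $q'=m-s\le q$ rows of $C$. We may assume $p\ge2q$. For almost every $(B,C)$, any $q'$ columns of $C'B$ are independent.

Run one copy, starting at zero, for each set of $q'$ actuators. Discard a copy when one of its actuators is switched off. Each remaining copy can produce any next value of $C'x$. Choose a common value of norm at least one that requires a nonzero attack in every remaining copy.

If a copy remains forever, the controller neither isolates nor stabilizes. Otherwise, at least $p-q'+1$ actuators are eventually switched off. In the run of a copy discarded last, at least $p-2q'+1\ge p-2q+1$ of them are healthy. ∎

**Remark 2.** Both bounds on $\Lambda_{\rm stab}$ in case 1 are attained. By Lemma 3, almost every $(B,C)$ has $\operatorname{amb}(z)\le m-1$ at every integer $z$. The set $\{z\in\mathbb C:\operatorname{amb}(z)\ge m\}$ is constructible, so it is finite.

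Replacing $A$ by $\kappa A$ multiplies this set by $\kappa$. For small $\kappa>0$, Theorem 2(b) applies with $\mu=m-1$, and $\Lambda_{\rm stab}=\Lambda(m-1)$. The same replacement multiplies the finitely many invertible maps of Step 4 by $\kappa$. For large $\kappa$ they all expand, so the state differences diverge if $|\mathcal I|\ge2$ forever. Then $\Lambda_{\rm stab}=\Lambda(m)$.

### C. Randomized controllers and nongeneric plants

**Theorem 4.** *Let $m>q+2s$, $L=\lfloor(m-1)/d\rfloor$, and $p\ge qL$.*

*(a) Let (c₁) hold and let $\operatorname{amb}(\infty)\le m-1$. Suppose that a controller with a private random seed stabilizes almost surely against every attacker who sees its past and current commands. Then some such attacker causes an expected loss of at least $\Lambda(m-1)-L+1$.*

*(b) Suppose that switching off is delayed, so that $R(k)$ depends only on the outputs up to time $k-nm$. Then, on every plant $(A,B,C)$, every deterministic isolating controller has worst-case loss at least $\Lambda(m-1)$.*

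*Proof:* (a) Use Steps 1–3 above, but discard the copies in a uniformly random order that is independent of the seed. The attack values are chosen without reference to the order of the copies still in $\mathcal I$. For each fixed order, the attack on the last copy is a causal strategy with fixed sets.

Almost surely only one copy remains. Otherwise, for some order and with positive probability, several copies remain forever and one of them does not converge. Exchanging that copy with the last one in the order gives an attacker that defeats the controller.

Condition on the seed and on the earlier discards. When a copy is discarded with $|\mathcal I|=\ell$, it is uniform on $\mathcal I$, and $\sum_{\mathcal I}\delta_j\ge m$. Its expected $\delta_j$ is therefore at least $m/\ell$. By (12), the expected loss is at least
$$\sum_{\ell=2}^L\left(\frac m\ell-d\right)\ge\Lambda(m-1)-L+1.$$
Some fixed order achieves at least this average.

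(b) Start all copies at zero with $e_j(0)=0$, and divide time into blocks of length $\tau=nm$. At the start of a block, all switch-offs within it are already determined. Include them in $\bar R$ and discard as in Step 1, with $\mu=m-1$.

If $\ell\ge2$ copies remain, we seek attacks that keep their next $\tau$ outputs equal and return them to a common state. These are $(\ell-1)(m\tau+n)$ homogeneous linear equations in at least $\tau\big((\ell-1)m+1\big)$ unknowns. Since $(\ell-1)n<\tau$, there is a nonzero solution.

Some actuator attack in this solution is nonzero. Otherwise the states agree, so the sensor attacks are equal and, having disjoint supports, vanish. If two copies remained forever, one of them would receive infinitely many nonzero actuator attacks. An isolating controller therefore incurs the loss (12). ∎

For $s=0$ and $m=q+1$, both bounds in Theorem 4 equal $q\ln q-O(q)$. The controller of Theorem 2 tolerates any fixed switching delay, once the pause $T$ is lengthened by that delay.

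## VII. Conclusion

For generic plants with enough states and actuators and with $m>2s$, attacked actuators can be removed at a cost independent of the plant size as soon as $m>q+s$, well before they can be identified. For $m>q+2s$, we have found the exact number of healthy actuators that finite-time isolation costs, together with a noise-tolerant controller that attains it. We have not determined the exact value for $q+s<m\le q+2s$, for plants with few actuators, or for nongeneric plants with instantaneous switching.
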